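# A Minimax-Optimal Estimator for Snowball Sampling with Worst-Case Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a mean from a snowball sample, in which respondents recruit their friends over a social network and report arbitrary bounded values. Chen, Valiant and Valiant asked which networks admit vanishing worst-case error, and whether some variants of snowball sampling are much better than others. We answer both questions in the standard Markov model of recruitment. Suppose that each respondent recruits $b$ friends, and that the nontrivial eigenvalues of the network are at most $\lambda$ in absolute value. We prove that the minimax squared error with $m$ respondents is $\Theta(m^{-\theta})$, where $\theta=1$ if $b\lambda^2\le1$, and otherwise

$$\theta=\frac{2}{\log b}\operatorname{arccosh}\frac{(b+1)\lambda}{b\lambda^2+1}<1 .$$

Our estimator, WAVE, attains this rate without seeing the network, and the lower bound applies to all estimators, even when the network is known. We also determine the best trade-off between respondents, waves and error, up to constants in the exponent, allowing adaptive recruitment. Finally, we show that a family of networks can be surveyed with a sample size independent of the population exactly when it has no arbitrarily sparse cuts between large sets.

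## I. Introduction

Estimating a mean from a sample is a basic step in statistical learning. The classical analysis assumes that the observations are independent. Chen, Valiant and Valiant [1] proposed a framework in which the values are arbitrary and only the process that selects the sample is random. An estimator is then judged by its expected squared error on the worst assignment of values.

One of their main examples is *snowball sampling*, also called respondent-driven sampling [2]. A first respondent, the *seed*, receives coupons and passes them to friends. These friends form the first *wave* and recruit the next one in the same way. The method is used for populations that cannot be listed, such as people who inject drugs. Friends tend to be alike, so the responses can be strongly dependent.

Two questions about this process are left open in [1, Sec. 1.3]. Which properties of the network imply subconstant error? Are some variants of snowball sampling significantly better or worse than others for worst-case data?

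Existing results describe particular estimators. With $b$ coupons per respondent and second eigenvalue $\lambda$, the sample mean loses its $1/m$ rate once $b\lambda^2>1$ [3]. On every fixed network, generalized least squares (GLS) regains the rate $O(1/m)$ [4]. However, GLS needs the covariance of the unknown values, and its constant depends on the network. These results do not determine the best error that an estimator can guarantee.

In this work, we determine this error. Our contributions are the following:

- We give a convex program whose value is within a factor $2\pi$ of the minimax error, for every random recruitment tree and every eigenvalue bound.
- We solve the program, up to constant factors, for regular trees, and obtain the same rate for Galton–Watson trees. Above the threshold $b\lambda^2=1$, our WAVE estimator improves polynomially on the sample mean, and the rate $1/m$ is impossible.
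- We compare all ways of distributing coupons. If $\gamma=1-\lambda$, a small constant error takes $\Theta(1/\gamma)$ respondents with one coupon each, but $\exp(\Theta(\gamma^{-1/2}))$ respondents with two. In return, two coupons use the fewest possible waves, up to a constant factor.
- We give necessary and sufficient conditions on a family of networks for the error to vanish.

We work in the Markov model of [3]–[5]. The main rate also holds for the without-replacement process of [1] on graphs of large degree.

## II. Related Works

**Worst-Case Data:** The work in [1] computes a near-optimal linear estimator for a given sampling process by semidefinite programming, and studies snowball sampling experimentally. The work in [6] gives faster algorithms, along with a non-expansion condition that forces constant error. Our cut-based lower bounds use the same two-point argument. Our main lower bound takes signs of Gaussian variables, as in the rounding step of [1]. Minimax risks for finite populations have also been studied recently for unbiased estimation [7] and for network experiments [8], [9].

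**Network Sampling:** Recruitment is commonly modeled as a Markov chain indexed by a tree [5], [10]. The work in [3] gives the spectral variance formula that we use, and identifies the threshold $b\lambda^2=1$, which goes back to Kesten and Stigum [11]. The work in [4] proves the $O(1/m)$ bound for GLS on binary trees over a fixed network. It also computes the GLS variance when only one eigenvalue is present. Lower bounds in terms of the mixing time, for estimating averages by graph queries, appear in [12]. Our results for individual networks build on the conductance of large sets [13] and on the spectral bound for escape probabilities in [14].

**Polynomial Methods:** Chebyshev polynomials are a classical tool for accelerating linear iterations [15]. Extremal problems in the complex plane determine the sample complexity of population recovery [16]. We use both ideas. Our weights come from the Faber polynomials [17] of a disk joined to a segment, and we derive the properties that we need directly.

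## III. Problem Formulation

In this section, we define the sampling model and the risk. A *network* is a finite set $V$ with a Markov kernel $P$ that is reversible with respect to a positive probability vector $\varpi$. The main example is the choice of a uniformly random friend in an undirected graph. Inner products of functions on $V$ are taken in $L^2(\varpi)$. Let $\lambda(P)$ be the operator norm of $P$ on functions of mean zero.

Each individual $i$ holds an unknown value $x(i)\in[-1,1]$. The target is $\mu=\sum_i\varpi(i)x(i)$. For regular graphs, $\varpi$ is uniform and $\mu$ is the population mean.

### A. Recruitment model

Let $T$ be a finite tree with root $o$. We write $|v|$ for the depth of $v$, and $N_t$ for the number of vertices in wave $t$, that is, at depth $t$. The seed $X_o$ is drawn from $\varpi$. For each child $v$ of $u$, the respondent $X_v$ is drawn independently from $P(X_u,\cdot)$.

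A *scheme* $\mathcal T$ is a finitely supported distribution on trees, from which $T$ is drawn before recruitment. A *chain* is a path rooted at one end, and corresponds to one coupon per respondent.

An *adaptive scheme* hands out coupons one at a time. It chooses each recipient using the network and everything observed so far, and the recipient recruits one person according to $P$.

### B. Objective

An estimator $f$ may be randomized and may know the network. It observes $T$ and all pairs $(X_v,x(X_v))$. For $0<\lambda<1$, define

$$\mathrm{OPT}(P,\mathcal T)=\inf_f\sup_{x\in[-1,1]^V}\mathbb E(f-\mu)^2,\qquad R(\mathcal T,\lambda)=\sup_{P:\,\lambda(P)\le\lambda}\mathrm{OPT}(P,\mathcal T).\tag{1}$$

In [1], the estimator sees only the set of respondents and their values. This gives the same OPT, because the conditional law of $(T,X)$ given that set does not depend on $x$ and can be simulated.

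## IV. Convex Minimization Problem

In this section, we describe the program that governs (1). For real weights $w$ on a tree $T$, let

$$Q_{T,w}(z)=\sum_{u,v\in T}w_uw_v\,z^{\operatorname{dist}(u,v)},\qquad 0^0=1.$$

Let $(\phi_j)$ be an orthonormal eigenbasis of $P$ on the functions of mean zero, with eigenvalues $z_j$. By reversibility, the covariance of $x(X_u)$ and $x(X_v)$ is $\langle x-\mu,P^{\operatorname{dist}(u,v)}(x-\mu)\rangle$. Hence, as in [3],

$$\mathbb E\Big[\Big(\sum_vw_v(x(X_v)-\mu)\Big)^2\,\Big|\,T\Big]=\sum_j\langle x,\phi_j\rangle^2Q_{T,w}(z_j),\qquad\sum_j\langle x,\phi_j\rangle^2\le1.\tag{2}$$

We do not know which eigenvalues carry $x$, so we guard against all of them. The program has one weight vector $w_T$ for each tree that can occur:

$$\begin{aligned}\mathsf{CP}:\quad\min\ \ &\rho\\ \text{s.t. }\ &\mathbb E_{T\sim\mathcal T}\,Q_{T,w_T}(z)\le\rho\quad\forall z\in[-\lambda,\lambda],\\ \text{and }\ &\textstyle\sum_{v\in T}w_{T,v}=1\quad\forall T.\end{aligned}$$

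Denote its value by $\rho(\mathcal T,\lambda)$. The minimum is attained because $Q_{T,w}(0)=\sum_vw_v^2$. It is at most $1$, since all the weight can be put on the seed.

For a probability measure $\nu$ on $[-\lambda,\lambda]$, let

$$r_T(\nu)=\min_{\sum_v w_v=1}\int Q_{T,w}\,d\nu.$$

These measures form a weakly compact convex set, so the minimax theorem (Lemma 1) gives

$$\rho(\mathcal T,\lambda)=\max_\nu\ \mathbb E\,r_T(\nu).\tag{3}$$

## V. WAVE Estimator

In this section, we first express the existing estimators in terms of polynomials. We then describe WAVE (Algorithm 1).

### A. Sample Mean and GLS Explained

Consider the complete $b$-ary tree of height $h$. Give the average of wave $t$ the weight $a_t$, and write

$$p(z)=\sum_{t=0}^ha_tz^t,\qquad p_s(z)=\sum_{t=s}^ha_tz^{t-s}.$$

The weights sum to one when $p(1)=1$. By Lemma 2,

$$Q_{T,w}(z)=p(z)^2+(1-z^2)\sum_{s=1}^hb^{-s}p_s(z)^2.$$

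The first term is the remaining influence of the seed. The second is the noise added by later recruitments.

The sample mean has $p(\lambda)\ge\lambda^h$, so the influence of the seed exceeds $b^{-h}$ when $b\lambda^2>1$. On a fixed network, we can instead put a root of $p$ at every eigenvalue and all the other roots at zero. This gives variance $O(b^{-h})$ and explains the GLS rate. A large network, however, may have far more than $h$ distinct eigenvalues.

### B. WAVE Explained

We need $p$ to be small on the segment $[-\lambda,\lambda]$. We also need $Q_{T,w}(0)=\sum_ta_t^2b^{-t}$ to be small, and this is the mean of $|p|^2$ on the circle of radius $b^{-1/2}$. After rescaling, the map

$$J(\zeta)=\tfrac12(\zeta+\zeta^{-1})$$

sends the circle and the parts of the segment outside it onto a single interval. We can then use the Chebyshev polynomials $C_n$, defined by $C_n(\cos t)=\cos nt$.

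For real $b>1$, define

$$\lambda_*=\max\{\lambda,b^{-1/2}\},\qquad\beta=\sqrt b,\qquad\ell=\lambda_*\beta,$$

$$g=\operatorname{arccosh}\frac{J(\beta)}{J(\ell)}=\operatorname{arccosh}\frac{(b+1)\lambda_*}{b\lambda_*^2+1}.\tag{4}$$

**Algorithm 1: WAVE estimator**

1. **Input:** mean number of recruits $b$, eigenvalue bound $\lambda$, number of waves $h$, and the responses with their wave numbers.
2. **If** $h\ge2$ and $e^{(h-2)g}\ge4\sqrt{b/(b-1)}$:
   - Find the real polynomial $F$ of degree $h-2$ with $F(\zeta)+F(1/\zeta)=C_{h-2}\big(J(\zeta)/J(\ell)\big)$.
   - Set $q(\zeta)=(\zeta^2-1)F(\zeta)$ and $p(z)=q(\beta z)/q(\beta)$.
3. **Else** set $p(z)=z^{\min\{h,2\}}$.
4. With $p(z)=\sum_ta_tz^t$, compute $A=\sum_ta_tb^{-t}\sum_{|v|=t}x(X_v)$ and $D=\sum_ta_tb^{-t}N_t$.
5. **Return** $\hat\mu=A/D$ clipped to $[-1,1]$, or $0$ if $D=0$.

The polynomial $F$ exists because the right-hand side in step 2 is a Laurent polynomial invariant under $\zeta\mapsto1/\zeta$. On a complete $b$-ary tree, $D=1$.

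## VI. Theoretical Results

**Theorem 1.** *For every scheme $\mathcal T$ and every $\lambda\in(0,1)$,*

$$\frac{\rho(\mathcal T,\lambda)}{2\pi}\le R(\mathcal T,\lambda)\le\rho(\mathcal T,\lambda).$$

*The solution of $\mathsf{CP}$ attains the upper bound without using the network. The lower bound holds already over networks with uniform $\varpi$.*

*Proof.* (Sketch) We build a product chain on a hypercube whose coordinates realize the worst measure in (3). The values are signs of a Gaussian linear function with an unknown offset, and estimating $\mu$ amounts to estimating that offset. The full proof is in Appendix A. ∎

**Theorem 2.** *Let $\lambda\in(0,1)$ and $h\ge1$, and let $g$ be as in (4). Then*

$$c\,e^{-2hg}\le R(\mathcal T,\lambda)\le C\,e^{-2hg},$$

*and WAVE attains the upper bound, in each of the following cases.*

*(a) $\mathcal T$ is the complete $b$-ary tree of height $h$, with $b\ge2$. Here $c,C>0$ are absolute constants.*

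*(b) $\mathcal T$ consists of the first $h$ waves of a Galton–Watson tree, conditioned on $N_h\ge b^h/2$. The offspring law has finite support, mean $b>1$ and variance at most $\sigma^2$. Here $c,C>0$ depend only on $b$ and $\sigma^2$.*

*Proof.* (Sketch) For the upper bound, we control the polynomial of Algorithm 1 on the circle and on the segment. For the lower bound, the Poisson formula limits the growth of any polynomial that is small on both. The full proof is in Appendix B. ∎

Some conditioning is needed in (b), since otherwise recruitment may stop at the seed with constant probability.

**Corollary 1.** *On a simple $d$-regular graph, start from a uniform seed. Let each respondent invite each friend once, independently with probability $b/d$, where $b>1$. Nobody joins twice. Run $h$ waves, and condition on the last having at least $b^h/2$ members. There are $c,C>0$, depending only on $b$, with the following properties.*

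*If $\lambda(P)\le\lambda$ and $d\ge Cb^{3h}$, then WAVE has worst-case error at most $Ce^{-2hg}$. On some such graphs, of arbitrarily large degree, every estimator has worst-case error at least $ce^{-2hg}$.*

This is the independent-invitation process of [1, Example 3]. The proof is in Appendix C.

**Theorem 3.** (Baseline, cf. [3]) *On a tree of height $h$, every fixed weighted average with nonnegative weights has error at least $\lambda^{2h}$ for some values on some network with $\lambda(P)=\lambda$.*

*Proof.* Take $V=\{\pm1\}$, $P(i,i')=(1+\lambda ii')/2$ and $x(i)=i$. By (2) and Lemma 2, the error is $Q_{T,w}(\lambda)\ge(\sum_vw_v\lambda^{|v|})^2\ge\lambda^{2h}$. ∎

Theorem 2 is our main result. In case (a), the number of respondents satisfies $b^h\le m\le2b^h$. The minimax error is therefore $\Theta(m^{-\theta})$ with $\theta=2g/\log b$. If $b\lambda^2\le1$, then $\theta=1$. If $b\lambda^2>1$, then $\cosh g=\cosh(\log\beta)/\cosh(\log\ell)$ and $\log\beta=\log\ell+\log(1/\lambda)$. The addition formula for $\cosh$ then gives

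$$\log(1/\lambda)<g<\tfrac12\log b.$$

Thus the optimal exponent lies strictly between that of Theorem 3 and that of independent sampling.

We next compare variants. Let $R^*(m,h,\lambda)$ be defined as in (1), except that the infimum also ranges over adaptive schemes whose tree has at most $m$ vertices and height at most $h$.

**Theorem 4.** *Let $m\ge2$, $h\ge1$ and $\gamma=1-\lambda\in(0,1/4]$. Put*

$$\Lambda=\log(1+m\gamma),\qquad\Gamma=\min\big\{\Lambda,\ h\sqrt\gamma,\ \sqrt{h\gamma\Lambda}\big\}.$$

*Then*

$$\frac{e^{-16\Gamma}}{18\pi}\le R^*(m,h,\lambda)\le13\,e^{-\Gamma/2}.$$

*The upper bound is attained by a fixed tree in which only the seed receives more than one coupon. If $h\ge m-1$, then*

$$\frac1{4\pi(1+m\gamma)}\le R^*(m,h,\lambda)\le\frac3{1+m\gamma},$$

*and the sample mean on a chain attains the upper bound.*

*Proof.* (Sketch) Adaptivity does not help against the prior of Theorem 1. The three terms of $\Gamma$ then come from three growth bounds for a single polynomial. The full proof is in Appendix D. ∎

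In particular, the error can vanish if and only if $m\gamma$, $h^2\gamma$ and $h\gamma\log(1+m\gamma)$ all tend to infinity.

For two coupons, (4) gives $\cosh g-1=\gamma(2\lambda-1)/(2\lambda^2+1)$, so $g=\Theta(\sqrt\gamma)$. An error $\varepsilon$ below a small absolute constant therefore takes $\Theta(\gamma^{-1/2}\log(1/\varepsilon))$ waves. By Theorem 4, no scheme improves on this by more than a constant factor. The number of respondents is exponential in this quantity, whereas a chain needs only $\Theta(1/(\gamma\varepsilon))$.

Finally, we drop the assumption of a spectral gap. Let $\operatorname{cut}(S)=\sum_{i\in S,\,i'\notin S}\varpi(i)P(i,i')$. For $0<\alpha\le1/2$, let

$$\Phi_P(\alpha)=\min\{\operatorname{cut}(S)/\varpi(S):\ \alpha\le\varpi(S)\le1/2\},\qquad\min\varnothing=\infty.$$

**Theorem 5.** *(a) For every network and every tree $T$ with $m$ vertices and height $h$,*

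$$\frac{\alpha^2}2\big(1-m\Phi_P(\alpha)\big)\le\mathrm{OPT}(P,T)\le24\alpha+\frac6{(h+1)\Phi_P(\alpha)^2}.$$

*Consequently, let $\mathcal N$ be any family of networks, and let the heights of $T_1,T_2,\dots$ tend to infinity. Then $\sup_{P\in\mathcal N}\mathrm{OPT}(P,T_j)\to0$ if and only if $\inf_{P\in\mathcal N}\Phi_P(\alpha)>0$ for every $\alpha$.*

*(b) Let $T$ be a chain with $m$ vertices. Let $\kappa$ be the maximum, over sets $S$ with $\varpi(S)\ge1/2$, of the probability that no respondent lies in $S$. Then*

$$\frac\kappa4\le\mathrm{OPT}(P,T)\le\max\Big\{\frac{12}m,\ \frac{33}{\log(1/\kappa)}\Big\}.$$

*Consequently, along any sequence of networks and chains with $m\to\infty$, the error vanishes if and only if $\kappa\to0$.*

*Proof.* (Sketch) The lower bounds change the values on a set that the sample misses. For the upper bounds, we smooth $x$ and examine its level sets. The full proof is in Appendix E. ∎

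## VII. Numerical Results

Table I evaluates the exponent $\theta=2g/\log b$ of Theorem 2 and the exponent $2\log(1/\lambda)/\log b$ of the sample mean. The entries come from these formulas. They describe rates of decay and do not reflect the constants in our bounds, which we have not optimized.

**Table I.** Exponent of $1/m$ in the worst-case squared error.

| $\lambda$ | Sample mean, $b=2$ | WAVE, $b=2$ | Sample mean, $b=3$ | WAVE, $b=3$ |
|---|---|---|---|---|
| 0.80 | 0.64 | 0.93 | 0.41 | 0.79 |
| 0.90 | 0.30 | 0.71 | 0.19 | 0.57 |
| 0.95 | 0.15 | 0.52 | 0.09 | 0.41 |
| 0.99 | 0.03 | 0.23 | 0.02 | 0.18 |

The relative gain is largest on slowly mixing networks. As $\lambda\to1$ with $b$ fixed, the two exponents have order $1-\lambda$ and $\sqrt{1-\lambda}$, respectively.

## VIII. Conclusion and Future Work

We determined the minimax error of snowball sampling under an eigenvalue bound, gave an explicit estimator that attains it, and compared all ways of distributing coupons. We also identified the expansion of large sets as the condition for accuracy with a sample size independent of the population.

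Our results assume a stationary seed, and they cover recruitment without replacement only at large degree. Sparse graphs without replacement remain open. So does a criterion like Theorem 5(b) for branching trees that grow with the network. It would also be useful to attain the rate of WAVE without knowing $\lambda$.

## Appendix A: Proof of Theorem 1

The upper bound follows by averaging (2) over $T$. We prove the lower bound for ordinary and adaptive schemes together. Fix a probability measure $\nu$ on $[-\lambda,\lambda]$.

### A. The network

For each $k$, choose rational numbers $z_1,\dots,z_k\in[-\lambda,\lambda]$ whose empirical distribution converges weakly to $\nu$ as $k\to\infty$. On $V=\{\pm1\}^k$, let

$$P_k(i,i')=\prod_{j=1}^k\frac{1+z_ji_ji'_j}2.$$

This kernel is symmetric. Its nontrivial eigenvalues are the products $\prod_{j\in S}z_j$ over nonempty $S$, so $\lambda(P_k)\le\lambda$.

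Fix a finite tree $\bar T$, independent of $k$, that contains every permitted tree as a rooted subtree. Draw $X_v$ in advance for all $v\in\bar T$, and let the $j$-th coupon of $v$ reveal its $j$-th child.

The number $\hat\Sigma_{uv}=X_u\cdot X_v/k$ is an average of $k$ independent signs with means $z_j^{\operatorname{dist}(u,v)}$. It therefore converges in probability to $\Sigma_{uv}=\int z^{\operatorname{dist}(u,v)}d\nu$.

For a rooted subtree $T$, let $\hat r_T$ be the minimum of $w^\top\hat\Sigma w$ over weights on $T$ that sum to one. By Lemma 2, $\Sigma$ is positive definite. Near $\Sigma$, this minimum equals $1/(\mathbf 1^\top\hat\Sigma_T^{-1}\mathbf 1)$ and is continuous, where $\hat\Sigma_T$ is the restriction to $T$. Since also $0\le\hat r_T\le1$,

$$\mathbb E\max_T|\hat r_T-r_T(\nu)|\to0.\tag{5}$$

### B. The prior

Let $\xi,\eta_1,\eta_2,\dots$ be independent standard Gaussians, and put

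$$Z(i)=\xi+k^{-1/2}\sum_{j\le k}\eta_ji_j,\qquad x(i)=\operatorname{sign}Z(i).$$

Almost surely, $k^{-1}\sum_{j\le k}\eta_j^2\to1$ and $k^{-1/2}\max_{j\le k}|\eta_j|\to0$. The Lindeberg central limit theorem, applied to a uniform $i$, then gives

$$\mu\to\psi(\xi):=\operatorname{erf}(\xi/\sqrt2)\tag{6}$$

almost surely. By boundedness, the convergence also holds in $L^2$. A direct integration gives $\mathbb E\psi'(\xi)=1/\sqrt\pi$.

### C. Risk analysis

Let $\mathcal G$ be generated by $(X_v)_{v\in\bar T}$ and the private randomness of the scheme and estimator. It is independent of $(\xi,\eta)$. Let $\mathcal F$ be generated by $\mathcal G$, the final tree $T$, and $(Z(X_v))_{v\in T}$. Every estimator is $\mathcal F$-measurable.

For a fixed subtree $T'$, the law of $\xi$ given $\mathcal G$ and $(Z(X_v))_{v\in T'}$ is Gaussian. Its variance is

$$s_{T'}^2=\min_{w\in\mathbb R^{T'}}\Big\{\Big(1-\sum_vw_v\Big)^2+w^\top\hat\Sigma_{T'}w\Big\}\ge\min_{t\in\mathbb R}\{(1-t)^2+t^2\hat r_{T'}\}=\frac{\hat r_{T'}}{1+\hat r_{T'}}\ge\frac{\hat r_{T'}}2.$$

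The event $\{T=T'\}$ is determined by these same variables, even for an adaptive scheme. Hence the law of $\xi$ given $\mathcal F$ is Gaussian with variance $s_T^2$.

Gaussian integration by parts gives $\operatorname{Cov}(\psi(\xi),\xi\mid\mathcal F)=s_T^2\,\mathbb E[\psi'(\xi)\mid\mathcal F]$. By Cauchy–Schwarz,

$$\mathbb E[(f-\psi(\xi))^2\mid\mathcal F]\ge\operatorname{Var}(\psi(\xi)\mid\mathcal F)\ge\frac{\hat r_T}2\,\mathbb E[\psi'(\xi)\mid\mathcal F]^2.$$

By Jensen's inequality, the last squared factor has conditional mean at least $1/\pi$ given $\mathcal G$.

For an ordinary scheme, $\hat r_T$ is $\mathcal G$-measurable, so $\mathbb E(f-\psi(\xi))^2\ge\mathbb E\hat r_T/(2\pi)$. The worst-case error is at least the error averaged over the prior. Using (5), (6) and the triangle inequality in $L^2$, we get

$$\liminf_{k\to\infty}\mathrm{OPT}(P_k,\mathcal T)\ge\frac{\mathbb E\,r_T(\nu)}{2\pi}.$$

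Together with (3), this proves the theorem.

For an adaptive scheme, we instead bound $\hat r_T$ below by its minimum over the permitted trees. This minimum is $\mathcal G$-measurable and does not depend on the scheme. The same steps give

$$R^*(m,h,\lambda)\ge\frac1{2\pi}\max_\nu\min_Tr_T(\nu),\tag{7}$$

where $T$ ranges over trees with at most $m$ vertices and height at most $h$. ∎

## Appendix B: Proof of Theorem 2

In Appendices B and D, $\|\cdot\|$ denotes the $L^2$ norm for the uniform probability measure on the unit circle. For a polynomial, it is the Euclidean norm of the coefficients. We will use the identity

$$\sum_{s\ge1}p_s(z)\,\omega^{s-1}=\frac{p(\omega)-p(z)}{\omega-z},\tag{8}$$

which can be checked on monomials.

### A. The polynomial

Put $B=b/(b-1)$ and $U(z)=p(z)^2+\sum_{s\ge1}b^{-s}p_s(z)^2$. We claim that the polynomial of Algorithm 1 satisfies

$$U(z)\le5120\,B^2e^{-2hg}\qquad\text{for }z\in[-\lambda_*,\lambda_*].\tag{9}$$

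By (4), $\lambda_*\cosh g\le1$, and so $\lambda_*e^g\le2$.

Consider first step 2, and let $n=h-2$. On the unit circle, $J(\zeta)/J(\ell)\in[-1,1]$, so $|F(\zeta)+F(1/\zeta)|\le1$. Parseval's identity gives $\|F\|\le1$. By Cauchy–Schwarz,

$$|F(\zeta)|\le(1-\zeta^2)^{-1/2}\qquad\text{for }-1<\zeta<1.\tag{10}$$

For real $\zeta$ with $1<|\zeta|\le\ell$, we again have $|F(\zeta)+F(1/\zeta)|\le1$. Applying (10) at $1/\zeta$ gives $|F(\zeta)|\le1+|\zeta|/\sqrt{\zeta^2-1}$. Thus, for all $\zeta\in[-\ell,\ell]$,

$$\sqrt{|\zeta^2-1|}\,|F(\zeta)|\le2\ell,\qquad|q(\zeta)|\le2\ell^2.$$

Let $|\omega|=1$ and $\zeta\in[-\ell,\ell]\setminus\{\pm1\}$. We have $|\omega^2-1|=2|\operatorname{Im}\omega|\le2|\omega-\zeta|$. Also, $\|1/(\omega-\zeta)\|=|\zeta^2-1|^{-1/2}$. Applying (8) to $q$,

$$\Big(\sum_{s\ge1}q_s(\zeta)^2\Big)^{1/2}\le\Big\|\frac{q(\omega)}{\omega-\zeta}\Big\|+\frac{|q(\zeta)|}{\sqrt{|\zeta^2-1|}}\le2+2\ell\le4\ell.$$

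By continuity, this also holds at $\zeta=\pm1$.

By (10) and the condition in step 2,

$$F(\beta)\ge\cosh(ng)-\sqrt B\ge e^{ng}/4.$$

Hence $q(\beta)\ge(b-1)e^{ng}/4$. Since $b^{-s/2}p_s(z)=q_s(\beta z)/q(\beta)$,

$$U(z)\le\frac{20\ell^4}{q(\beta)^2}\le320\,B^2\lambda_*^4e^{-2ng}\le5120\,B^2e^{-2hg}.$$

In step 3, let $j=\min\{h,2\}$. Since $b^{-1}\le\lambda_*^2$, we have $U(z)\le3\lambda_*^{2j}\le48e^{-2jg}$. The condition of step 2 fails, so $e^{2(h-j)g}\le16B$. This completes the proof of (9).

### B. Upper bound

Consider the Galton–Watson tree without conditioning, and let $W_t=N_t/b^t$. This is a martingale with mean one and $\mathbb E(W_s-W_{s-1})^2\le\sigma^2b^{-s-1}$. By the Paley–Zygmund inequality, the event $\mathcal E=\{W_h\ge1/2\}$ satisfies

$$\mathbb P(\mathcal E)\ge c_0:=\frac14\Big(1+\frac{\sigma^2}{b(b-1)}\Big)^{-1}.\tag{11}$$

Let $w_v=a_{|v|}b^{-|v|}$. Fix $z\in[-\lambda,\lambda]$, take the process $Y$ from the proof of Lemma 2, and put $M_t=b^{-t}\sum_{|v|=t}Y_v$. Then

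$$\sum_vw_vY_v=p(z)M_0+\sum_{s\ge1}p_s(z)(M_s-zM_{s-1}).$$

If $u$ has $k_u$ children, then

$$M_s-zM_{s-1}=b^{-s}\sum_{|u|=s-1}\Big(z(k_u-b)Y_u+\sqrt{1-z^2}\sum_{v\text{ child of }u}\epsilon_v\Big).$$

These are martingale differences. Their second moments are at most

$$b^{-s-1}\big(z^2\sigma^2+(1-z^2)b\big)\le(1+\sigma^2)b^{-s}.$$

Hence $\mathbb EQ_{T,w}(z)\le(1+\sigma^2)U(z)$, and (2) gives

$$\mathbb E(A-\mu D)^2\le(1+\sigma^2)\max_{[-\lambda,\lambda]}U.$$

Since $\sum_ta_t=1$, we have $D-W_h=-\sum_{s=1}^h\big(\sum_{t<s}a_t\big)(W_s-W_{s-1})$. By Young's convolution inequality,

$$\mathbb E(D-W_h)^2\le\sigma^2\sum_s\Big(\sum_{t<s}a_t\beta^{-t}\beta^{-(s-t)}\Big)^2\le\frac{\sigma^2U(0)}{(\beta-1)^2}.$$

Clipping ensures that $|D|\,|\hat\mu-\mu|\le|A-\mu D|$ and $|\hat\mu-\mu|\le2$. Therefore $W_h|\hat\mu-\mu|\le|A-\mu D|+2|D-W_h|$, and

$$\mathbb E[(\hat\mu-\mu)^2\mid\mathcal E]\le\frac4{c_0}\Big(2+2\sigma^2+\frac{8\sigma^2}{(\beta-1)^2}\Big)\max_{[-\lambda,\lambda]}U.$$

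With (9), this proves the upper bound in (b). Part (a) is the case $\sigma=0$, with $B\le2$.

### C. Lower bound

Let $K\ge1$. We show that every scheme of height at most $h$ with $\mathbb EN_t\le Kb^t$ for all $t$ satisfies

$$\rho\ge\frac1{25K}\Big(\frac{\beta-1}{\beta+1}\Big)^2e^{-2hg}.\tag{12}$$

Theorem 1 then finishes the proof, with $K=1$ in (a) and $K=1/c_0$ in (b).

Take $p$ from Lemma 3, and now let $q(\zeta)=p(\zeta/\beta)$. That lemma gives $q(\beta)=1$ and $|p|\le\sqrt\rho$ on $[-\lambda,\lambda]$. At $z=0$, it gives $\|q\|^2=\sum_ta_t^2b^{-t}\le K\rho$.

Suppose that $b\lambda^2\le1$. Then $e^{-2hg}=b^{-h}$, and Cauchy–Schwarz gives $1=(\sum_ta_t)^2\le K\rho\,Bb^h$. This implies (12).

Suppose that $b\lambda^2>1$. Then $|q|\le\sqrt\rho$ on $[-\ell,\ell]$. Define a polynomial $G$ of degree at most $h$ by

$$G(J(\zeta))=q(\zeta)+q(1/\zeta).$$

Apply Lemma 4 with $L=J(\ell)$ and $t_0=J(\beta)$, and split the integral into two parts.

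For $1\le|t|\le L$, we can write $t=J(\zeta)$ with $\zeta$ and $1/\zeta$ in $[-\ell,\ell]$. So $|G(t)|\le2\sqrt\rho$ on this part.

For $|t|<1$, the density in Lemma 4 is at most

$$\sqrt{\frac{t_0+1}{t_0-1}}\cdot\frac1{\pi\sqrt{1-t^2}}=\frac{\beta+1}{\beta-1}\cdot\frac1{\pi\sqrt{1-t^2}}.$$

Moreover,

$$\int_{-1}^1\frac{|G(t)|\,dt}{\pi\sqrt{1-t^2}}=\frac1\pi\int_0^\pi|q(e^{i\varphi})+q(e^{-i\varphi})|\,d\varphi\le2\|q\|.$$

Combining the two parts,

$$1=G(t_0)-q(1/\beta)\le e^{hg}\Big(2\sqrt\rho+2\,\frac{\beta+1}{\beta-1}\sqrt{K\rho}\Big)+\sqrt\rho\le5\,\frac{\beta+1}{\beta-1}\,e^{hg}\sqrt{K\rho}.$$

This is (12). ∎

## Appendix C: Proof of Corollary 1

Compare the invitation process with the Markov model whose offspring law is $\mathrm{Binomial}(d,b/d)$. We may take $\sigma^2=b$.

Given their number, the friends that a respondent invites form a uniform subset. Independent uniform friends also form a uniform subset when they are distinct. Thus the two processes can be coupled to agree whenever all the $X_v$ are distinct.

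For $u\ne v$, we have $\mathbb P(X_u=X_v\mid T)\le1/d$. The coupling therefore fails with probability at most

$$\delta=\mathbb E|T|^2/d=O_b(b^{2h}/d).$$

By (11), if $\delta<c_0$, the two conditioned laws are within $2\delta/c_0$ in total variation. We may assume that estimators take values in $[-1,1]$. Their errors in the two models then differ by $O_b(b^{2h}/d)$. Since $b^{-h}\le e^{-2hg}$, the upper bound follows from Theorem 2(b).

For the lower bound, let $\mathcal T_0$ be the first $h$ waves of a $\mathrm{Poisson}(b)$ Galton–Watson tree, conditioned on $\mathcal E\cap\{|T|\le m_0\}$. The bound (11) uses only the mean and variance of the offspring law. We can therefore choose $m_0$ so that this event has probability at least $c_0/2$.

By (12) with $K=2/c_0$, some network $P_k$ of Appendix A satisfies $\mathrm{OPT}(P_k,\mathcal T_0)=\Omega_b(e^{-2hg})$. For all large $d$, the conditioned binomial tree law is at least $(c_0/4)\mathcal T_0$ on every tree. The same lower bound thus holds for that law.

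It remains to replace $P_k$ by a simple graph of large degree. The kernel $P_k$ is a random walk on the group $\{\pm1\}^k$. Its step probabilities have the form $M_e/M$, with positive integers $M_e$ summing to $M$.

For large $k'$, let $t=\lfloor(2^{k'}-1)/M\rfloor$. For each $e$, choose a set $S_e$ of $tM_e$ non-identity elements of $\{\pm1\}^{k'}$ on which every nontrivial character has average in $[-\lambda,\lambda]$. Random sets have this property with probability tending to one. This follows from Hoeffding's inequality for sampling without replacement and a union bound over at most $2^{k+k'}$ events.

The Cayley graph with generators $\bigcup_e\{e\}\times S_e$ is simple and $tM$-regular. Its eigenvalues are the averages of characters over the generators, so the nontrivial ones lie in $[-\lambda,\lambda]$. Its walk projects onto $P_k$.

When $x$ depends only on the first $k$ coordinates, an estimator on $P_k$ can simulate the remaining coordinates. So the lower bound passes to this graph. Letting $k'\to\infty$ makes the coupling error negligible. ∎

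## Appendix D: Proof of Theorem 4

### A. Lower bound

Each $r_T$ is concave and continuous in $\nu$. By Lemma 1 and (3),

$$\max_\nu\min_Tr_T(\nu)=\min_{\mathcal T}\rho(\mathcal T,\lambda),$$

where $\mathcal T$ ranges over distributions on the permitted trees. By (7), it suffices to prove that $\rho\ge e^{-\Lambda}/2$ and $\rho\ge e^{-16\Gamma}/9$ for every such $\mathcal T$.

Take $p$ from Lemma 3, and define

$$u(\omega)=\gamma\,\frac{p(\omega)-p(\lambda)}{\omega-\lambda}.$$

Lemma 3, Cauchy–Schwarz and $1-\lambda^2\ge\gamma$ give $\sum_{s\ge1}|p_s(\lambda)|\le\sqrt{m\rho/\gamma}$. By (8), for all complex $\omega$,

$$|u(\omega)|\le\sqrt{\rho m\gamma}\,\max\{1,|\omega|\}^h.\tag{13}$$

We also have

$$1=p(\lambda)+u(1)\le\sqrt\rho+|u(1)|.\tag{14}$$

*First term.* By (13) and (14), $1\le\sqrt\rho\,(1+\sqrt{m\gamma})$. Hence $\rho\ge e^{-\Lambda}/2$.

*Second term.* Lemma 4 with $L=\lambda$ and $t_0=1$ gives $1\le\sqrt\rho\,e^{h\operatorname{arccosh}(1/\lambda)}$. Since $\operatorname{arccosh}(1/\lambda)\le\sqrt{2\gamma/\lambda}\le2\sqrt\gamma$, we get $\rho\ge e^{-4h\sqrt\gamma}$.

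*Third term.* This term can be the minimum only if $h\gamma\le\Lambda$, so assume that inequality. Put

$$z_0=1-2\gamma,\qquad y_0=\sqrt{\log(1/z_0)}\le2\sqrt\gamma,\qquad r=\sqrt{8\Lambda/h}>y_0.$$

Consider the entire function $\Psi(y)=u(z_0e^{y^2})/(2\sqrt\rho)$.

On the imaginary axis, $z_0e^{y^2}\in(0,z_0]$. These points lie in $[-\lambda,\lambda]$ and are at distance at least $\gamma$ from $\lambda$, so $|\Psi|\le1$. On $|y|=r$, (13) gives $|\Psi|\le e^{17\Lambda/2}$. By Lemma 5,

$$\log|\Psi(y_0)|\le\frac4\pi\cdot\frac{y_0}r\cdot\frac{17\Lambda}2\le8\sqrt{h\gamma\Lambda}.$$

Since $u(1)=2\sqrt\rho\,\Psi(y_0)$, (14) gives $\rho\ge e^{-16\sqrt{h\gamma\Lambda}}/9$.

The three estimates together give $\rho\ge e^{-16\Gamma}/9$.

### B. Upper bound

If $h\ge m-1$, then (2) and Lemma 6 bound the error of the sample mean on a chain by $3/(1+m\gamma)\le3e^{-\Gamma}$.

Otherwise, attach $k=\lfloor(m-1)/h\rfloor$ paths of length $h$ to the seed. Then $kh\ge m/2$. Give the seed weight $a_0$, and each vertex of wave $t\ge1$ weight $a_t/k$. By Lemma 2 and Young's inequality, for $z\in[-\lambda,\lambda]$,

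$$Q_{T,w}(z)=p(z)^2+\frac{1-z^2}k\sum_{s\ge1}p_s(z)^2\le p(z)^2+\frac{2\|p\|^2}{k\gamma}.\tag{15}$$

Let $j=\lfloor\min\{\Lambda/4,h/2\}\rfloor$. If $j=0$, then $\Gamma<4$, and the claimed bound exceeds $1$. Otherwise, put $d=\lfloor h/(2j)\rfloor\ge h/(4j)$ and $n=\lceil h/2\rceil$, and let

$$p(z)=\frac{C_j(z^d/\lambda^d)}{C_j(\lambda^{-d})}\cdot\frac1n\sum_{t=0}^{n-1}z^t.$$

This polynomial has degree at most $h$, and $p(1)=1$.

Since $\cosh y\le e^{y^2/2}$, we have $\operatorname{arccosh}(\lambda^{-d})\ge\sqrt{2d\gamma}$. Also $j\ge\min\{\Lambda/8,h/4\}$. On $[-\lambda,\lambda]$, it follows that

$$p(z)^2\le4e^{-2j\sqrt{2d\gamma}}\le4e^{-\sqrt{2jh\gamma}}\le4e^{-\Gamma/2}.$$

To bound $\|p\|$, pair the nonzero roots $\pm\tau$ of $C_j$. On the unit circle, the first factor of $p$ has modulus at most

$$\prod_{\tau>0}\frac{1+\tau^2}{1-\tau^2}=|C_j(\sqrt{-1})|\le(1+\sqrt2)^j\le e^j.$$

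Hence $\|p\|^2\le e^{2j}/n\le2e^{\Lambda/2}/h$. Since $\Lambda\ge4$, the last term of (15) is at most $8e^{\Lambda/2}/(m\gamma)\le9e^{-\Lambda/2}$. Adding the two terms and using (2) completes the proof. ∎

## Appendix E: Proof of Theorem 5

### A. Lower bounds

The values $\mathbf 1_S$ and $-\mathbf 1_S$ give the same observations when no respondent lies in $S$. Their means are $\pm\varpi(S)$. Averaging the two errors gives

$$\mathrm{OPT}(P,T)\ge\varpi(S)^2\,\mathbb P(\text{no respondent lies in }S).$$

This is the lower bound in (b).

For (a), let $S$ attain $\Phi_P(\alpha)$. The sample meets $S$ only if the seed lies in $S$ or some recruitment enters it. This has probability at most $\varpi(S)+m\operatorname{cut}(S)\le(1+m\Phi_P(\alpha))/2$, which proves the bound.

### B. Smoothing

Use the sample mean along a longest path from the root. It has $n=h+1$ vertices. Define

$$y=(I+n(I-P))^{-1}x,\qquad H=\langle x-\mu,y-\mu\rangle\in[0,1].$$

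By (2) and Lemma 6, the error is at most $3H$. The inverse above is a convex combination of powers of $P$, so $|y|\le1$.

For a stationary step $(X_0,X_1)$, let

$$\mathcal D(y)=\langle y,(I-P)y\rangle=\tfrac12\mathbb E(y(X_0)-y(X_1))^2.$$

Then $H=\operatorname{Var}(y)+n\mathcal D(y)$, so $\mathcal D(y)\le H/n$. Let $c$ be a median of $y$. Since $x-\mu$ has mean zero, $H=\langle x-\mu,y-c\rangle$.

### C. Upper bound in (a)

Write $\Phi=\Phi_P(\alpha)$, and assume that $\Phi>0$. Let $S_t=\{y>t\}$ for $t\ge c$, and $S_t=\{y<t\}$ for $t<c$. Each of these sets has measure at most $1/2$, so $\varpi(S_t)\le\alpha+\operatorname{cut}(S_t)/\Phi$. Integrating over $t\in[-1,1]$ gives

$$\|y-c\|_1\le2\alpha+\frac{\mathbb E|y(X_0)-y(X_1)|}{2\Phi}\le2\alpha+\frac{\sqrt{2H/n}}{2\Phi}.$$

Thus $H\le2\|y-c\|_1\le4\alpha+H/2+1/(n\Phi^2)$. Rearranging gives $3H\le24\alpha+6/(n\Phi^2)$.

For the stated equivalence, the upper bound gives sufficiency by letting $j\to\infty$ and then $\alpha\to0$. Conversely, if $\inf_{P\in\mathcal N}\Phi_P(\alpha)=0$ for some $\alpha$, the lower bound gives $\sup_{P\in\mathcal N}\mathrm{OPT}(P,T_j)\ge\alpha^2/2$ for every $j$.

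### D. Upper bound in (b)

Here $n=m$. If $H\le4/n$, we are done, so assume otherwise.

By Cauchy–Schwarz, $\|y-c\|_2\ge H$. Hence either the positive or the negative part of $y-c$, which we call $\varphi$, has $\|\varphi\|_2^2\ge H^2/2$. It satisfies $0\le\varphi\le2$ and $\mathcal D(\varphi)\le H/n$. It vanishes on a set $S$ of measure at least $1/2$.

Let $P'$ be $P$ with the rows and columns of $S$ set to zero. This operator is self-adjoint. A stationary walk of $2n$ steps avoids $S$ with probability at most $\kappa$. Together with Jensen's inequality for the spectral measure of $\varphi$, this gives

$$4\kappa\ge\langle\varphi,(P')^{2n}\varphi\rangle\ge\|\varphi\|_2^2\Big(1-\frac{\mathcal D(\varphi)}{\|\varphi\|_2^2}\Big)^{2n}\ge\frac{H^2}2\Big(1-\frac2{nH}\Big)^{2n}\ge\frac{H^2}2e^{-8/H}.$$

For $0<H\le1$, we have $H^2/8\ge e^{-3/H}$. Therefore $\kappa\ge e^{-11/H}$, and $3H\le33/\log(1/\kappa)$. ∎

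## Appendix F: Supplementary Material

**Lemma 1** (Minimax theorem [18]). *Let $\mathcal X$ and $\mathcal Y$ be convex subsets of topological vector spaces, with $\mathcal X$ compact. Let $f:\mathcal X\times\mathcal Y\to\mathbb R$ be continuous and concave in its first argument, and continuous and convex in its second. Then $\max_{\mathcal X}\inf_{\mathcal Y}f=\inf_{\mathcal Y}\max_{\mathcal X}f$.*

**Lemma 2.** *Let $S_v(z)=\sum_uw_uz^{|u|-|v|}$, where $u$ ranges over $v$ and its descendants. For $z\in[-1,1]$,*

$$Q_{T,w}(z)=S_o(z)^2+(1-z^2)\sum_{v\ne o}S_v(z)^2.$$

*For $|z|<1$, this quadratic form in $w$ is positive definite.*

*Proof.* Let $\epsilon_v$ be independent standard Gaussians. Put $Y_o=\epsilon_o$, and $Y_v=zY_u+\sqrt{1-z^2}\,\epsilon_v$ when $v$ is a child of $u$. Then $\mathbb EY_uY_v=z^{\operatorname{dist}(u,v)}$ for all $u,v$, and

$$\sum_vw_vY_v=S_o(z)\epsilon_o+\sqrt{1-z^2}\sum_{v\ne o}S_v(z)\epsilon_v.$$

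Taking variances gives the identity. The map $w\mapsto(S_v(z))_v$ is triangular with unit diagonal, which gives positive definiteness. ∎

**Lemma 3.** *Let $\mathcal T$ have height at most $h$, and put $\rho=\rho(\mathcal T,\lambda)$. There is a real polynomial $p$ of degree at most $h$ with $p(1)=1$ and*

$$p(z)^2+(1-z^2)\sum_{s=1}^h\frac{p_s(z)^2}{\mathbb EN_s}\le\rho\qquad\text{for }z\in[-\lambda,\lambda].$$

*If $\mathbb EN_s=0$, then $p_s=0$ and the term is omitted.*

*Proof.* Take optimal weights for $\mathsf{CP}$, and set $a_t=\mathbb E\sum_{|v|=t}w_{T,v}$. Then $p(1)=1$, and $p_s(z)=\mathbb E\sum_{|v|=s}S_v(z)$ for $s\ge0$. By Cauchy–Schwarz,

$$p_s(z)^2\le\mathbb EN_s\cdot\mathbb E\sum_{|v|=s}S_v(z)^2.$$

The claim follows from Lemma 2. ∎

**Lemma 4.** *Let $G$ be a polynomial of degree at most $h$. Let $L>0$, $g>0$ and $t_0=L\cosh g$. Then*

$$|G(t_0)|\le e^{hg}\int_{-L}^L|G(t)|\,\frac{\sqrt{t_0^2-L^2}}{\pi(t_0-t)\sqrt{L^2-t^2}}\,dt,$$

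*and the density in this integral has total mass one.*

*Proof.* The function $y^hG(LJ(y))$ is a polynomial in $y$. Its Poisson integral at $y=e^{-g}$ gives

$$e^{-hg}|G(t_0)|\le\frac1\pi\int_0^\pi\frac{\sinh g}{\cosh g-\cos\varphi}\,|G(L\cos\varphi)|\,d\varphi.$$

The Poisson kernel has total mass one. Substituting $t=L\cos\varphi$ gives the claim. ∎

**Lemma 5.** *Let $\Psi$ be entire, and let $M\ge0$. Suppose that $|\Psi|\le1$ on the imaginary axis and $|\Psi|\le e^M$ on $|y|=r$. Then $|\Psi(y_0)|\le\exp(4My_0/(\pi r))$ for $0<y_0<r$.*

*Proof.* This is the two-constants theorem [19] for the half-disk $\{|y|<r,\ \operatorname{Re}y>0\}$. There, the function

$$\chi(y)=\frac2\pi\arg\frac{r+iy}{r-iy}$$

is bounded and harmonic. It equals $0$ on the diameter and $1$ on the arc, apart from the two corners. The maximum principle gives $\log|\Psi|\le M\chi$. Finally, $\chi(y_0)=\frac4\pi\arctan(y_0/r)\le4y_0/(\pi r)$. ∎

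**Lemma 6.** *For uniform weights on a chain with $n$ vertices and $z\in[-1,1]$,*

$$Q_{T,w}(z)\le\frac3{1+n(1-z)}.$$

*Proof.* We have $nQ_{T,w}(z)=1+2\sum_{t=1}^{n-1}(1-t/n)z^t$. For $0\le z<1$, this is at most $2/(1-z)$. For $z<0$, the terms of the sum alternate in sign and decrease in size, so the expression is at most $1\le2/(1-z)$. Also $Q_{T,w}(z)\le1$ on all of $[-1,1]$. The claim follows from $\min\{1,2/y\}\le3/(1+y)$ with $y=n(1-z)$. ∎
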